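\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Switch Markov Chain Mixes in $O(n^4\log n)$ Steps from Almost Every Graph with Any Given Degree Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The switch Markov chain is the standard method for sampling simple graphs with given degrees and binary matrices with given marginals. We show that, for every degree sequence on $n$ vertices, its variation distance averaged over the initial graph is at most $\epsilon$ after $3n^4\ln(2n^2/\epsilon)$ steps. For fixed $\epsilon$, the corresponding bounds are $O(m^2n^2\log(m+n))$ for $m\times n$ binary matrices and $O(\rho^2\log\rho)$ for the lazy edge-switch chain on graphs with $\rho$ edges. There are degree sequences that attain these bounds up to a constant factor (for matrices, when $m$ and $n$ are polynomially related). We do not prove the bounds for the worst initial state.

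The results follow from an estimate for the whole spectrum: the graph of switches has at most $2(2n)^{96K}$ Laplacian eigenvalues in $[0,K]$. We obtain it by following the Dirichlet form of the switch chain along the Curveball chain, using the decomposition of both chains into Johnson graphs.
\end{abstract}

\section{Introduction}

Uniformly random graphs with given degrees, and binary matrices with given row and column sums, are basic null models in network science, ecology and statistics. They are usually generated by a Markov chain that makes small random changes to an observed instance. The conjecture of Kannan, Tetali and Vempala \cite{KTV}, that this chain is always rapidly mixing, was recently proved for matrices \cite{FQW} and for graphs \cite{OpenAI}. Both proofs bound the second-largest eigenvalue. Converting such a bound into a number of steps costs a factor $\ln|\Omega|$, where $\Omega$ is the state space, and this factor can be of order $n^2$. In this paper we bound all eigenvalues at once. For a typical initial state, this replaces $\ln|\Omega|$ by $O(\log n)$, which is best possible.

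We first describe the algorithms. A \emph{switch} replaces two disjoint edges $ik$ and $jl$ by $il$ and $jk$, provided that the latter are absent. The four pairs that change form a cycle, and we call $\{i,j\}$ and $\{k,l\}$ the \emph{diagonals} of the switch.
\begin{itemize}
\item The \emph{KTV-switch chain} on graphs picks two disjoint pairs of vertices uniformly at random, and applies the switch with these diagonals if there is one. On matrices, it picks a pair of rows and a pair of columns.
\item The \emph{lazy edge-switch chain} does nothing with probability $1/2$. Otherwise it picks two distinct edges and one of the two ways of reconnecting them, uniformly at random, and makes this change if it is a switch.
\item The \emph{Curveball chain} \cite{Verhelst,Strona,CBS} picks two vertices and uniformly redistributes the neighbors that they do not share, keeping all degrees fixed. This is called a \emph{trade}. Here the Curveball chain is a tool in the proof.
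\end{itemize}

The \emph{average mixing time} $\bar\tau(\epsilon)$ is the first time at which the variation distance to the uniform distribution, averaged over all initial states, is at most $\epsilon$ (see Section \ref{sec:definitions}).

\begin{theorem}[Average mixing time]\label{thm:main}
Let $0<\epsilon\le 1/2$. The following bounds hold for all realizable degree sequences and marginals.
\begin{enumerate}[i)]
\item The KTV-switch chain on graphs with $n\ge5$ vertices has $\bar\tau(\epsilon)\le 3n^4\ln(2n^2/\epsilon)$.
\item The KTV-switch chain on $m\times n$ binary matrices, with $m\ge2$ and $n\ge3$, has $\bar\tau(\epsilon)\le 6m^2n^2\ln(2(m+n)^2/\epsilon)$.
\item The lazy edge-switch chain on graphs with $\rho\ge2$ edges has $\bar\tau(\epsilon)\le 48\rho^2\ln(8\rho^2/\epsilon)$.
\end{enumerate}
Conversely, there are arbitrarily large instances for which $\bar\tau(1/4)$ is at least a positive absolute constant times $n^4\ln n$, $m^2n^2\ln\min\{m,n\}$ and $\rho^2\ln\rho$, respectively.
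\end{theorem}

For example, take $\epsilon=n^{-2}$ in i). After $O(n^4\log n)$ steps, the chain is within distance $1/n$ of uniform from all but a fraction $1/n$ of the initial graphs.

The average mixing time is the relevant quantity in two common situations. In a significance test the chain starts at the observed graph, which is uniform under the null hypothesis. When many samples are taken from one long run, every sample after the first starts from a nearly uniform state. Indeed, if $X_0$ is uniform and $t\ge\bar\tau(\epsilon)$, then replacing one transition at a time shows that $(X_0,X_t,\dots,X_{kt})$ is within distance $k\epsilon$ of $k+1$ independent uniform samples.

Theorem \ref{thm:main} is a consequence of the following result. The \emph{switch graph} of a degree sequence has the realizations of the sequence as its nodes, and two of them are adjacent if they differ by a switch.

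\begin{theorem}[Spectrum of the switch graph]\label{thm:spectrum}
Let $L$ be the Laplacian of the switch graph of a realizable degree sequence on $n$ vertices, and let $0<\epsilon\le1$. Then
$$
\tr e^{-tL}\le 1+\epsilon^2 \qquad\text{for all } t\ge 48\ln(4n^2/\epsilon).
$$
In particular, for every $K\ge0$, at most $2(2n)^{96K}$ eigenvalues of $L$ lie in $[0,K]$, counted with multiplicity.
\end{theorem}

The switch graph can be a hypercube of dimension $\lfloor n/4\rfloor$, which has $n^{\Theta(K)}$ such eigenvalues for $2\le K\le\sqrt n$ and large $n$. So, up to the constant in the exponent, no degree sequence has more small eigenvalues than this hypercube, although the number of realizations may be $2^{\Theta(n^2)}$.

\subsection{Related work}

Rapid mixing of switch chains was first established for special classes of degree sequences, by means of multi-commodity flows. These classes include regular sequences \cite{KTV,CDG}, sequences with small maximum degree \cite{GS}, and stable sequences \cite{AK,Unified}. For bounded degrees, the optimal order of the mixing time is known from any initial state, by work of Tikhomirov and Youssef \cite{TY} for regular bipartite graphs and of Robertson \cite{Robertson} for graphs. For such sequences those results are stronger than Theorem \ref{thm:main}.

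Our starting point is the paper of Carstens and Kleer \cite{CK}. They observed that the switches on two fixed rows form Johnson graphs and that a trade is the heat-bath move on such a graph. From this they deduced a semidefinite comparison between the two chains.

Fu, Qin and Wang \cite{FQW} proved that the Curveball chain on $m\times n$ matrices has spectral gap at least $\binom m2^{-1}$, using the reduction of Caputo \cite{Caputo} to three rows. They concluded that the lazy switch chain mixes in $O(m^2n^2\ln|\Omega|)=O(m^3n^3)$ steps. A preprint of OpenAI \cite{OpenAI} proves the analogous gap for trades on graphs and states a mixing time of at most $2n^8$ for the switch chain. Combined with the comparison in \cite{CK}, that gap gives $O(n^4\ln|\Omega|)=O(n^6)$. These bounds hold for every initial state, but a spectral gap alone gives nothing better for a typical one.

We do not use the results of \cite{FQW,OpenAI} or a three-row inequality. Those papers expand the square of the Curveball generator, whereas we expand its product with the switch generator. The closest earlier step is the treatment of disjoint trades in \cite{OpenAI}. There, as here, the negative terms involve the event that two vertices are attached to the same end of a pair, and they are paid for by switches within a Johnson graph. Bounding higher eigenvalues through a Bochner-type inequality is a familiar idea for diffusions, see, e.g., Bonnefont and Joulin \cite{BJ}. For average mixing times in general, see \cite{EMPS,MS,WA}.

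\section{General framework}\label{sec:general}

Let $\Omega$ be a finite set, and equip $\R^\Omega$ with the standard inner product. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The Laplacian $L$ of a graph on $\Omega$ is given by
$$
\ip{f}{Lh}=\sum_{\text{edges }\{x,y\}}(f(x)-f(y))(h(x)-h(y)).
$$

Suppose that we have a partition of $\Omega$ for every $b$ in a finite index set. Let $Q_b$ be the orthogonal projection that subtracts from a function its mean on each class of partition $b$, and put
$$
H=\sum_b Q_b .
$$
Then $-H$ generates a continuous-time heat-bath chain in the sense of \cite{DGU}. We assume that this chain is irreducible, so that the kernel of $H$ consists of the constant functions.

\begin{theorem}\label{thm:framework}
Let $L$ be the Laplacian of a graph on $\Omega$, and let $M_b$ be symmetric matrices such that
\begin{equation}\label{eq:hypothesis}
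\ip{Hf}{Lf}\ \ge\ \sum_b\ip{Q_bf}{M_bQ_bf}\qquad\text{for all }f\in\R^\Omega .
\end{equation}
Then $\tr e^{-tL}\le 1+\sum_b\tr\big(Q_be^{-tM_b}\big)$ for all $t\ge0$.
\end{theorem}

In our application, $M_b$ is a direct sum of switch Laplacians on two fewer vertices, each shifted by a positive constant. The theorem then becomes a recursion for the trace.

\begin{proof}
Let $f$ be a unit vector orthogonal to the constants, and put $f_s=e^{-sH}f$. Since $f_s\to0$, integrating the derivatives of $\|f_s\|^2$ and $\ip{f_s}{Lf_s}$ gives
$$
1=2\sum_b\int_0^\infty\|Q_bf_s\|^2\,ds
\quad\text{and}\quad
\ip{f}{Lf}\ge 2\sum_b\int_0^\infty\ip{Q_bf_s}{M_bQ_bf_s}\,ds ,
$$
where the inequality uses (\ref{eq:hypothesis}). Expand each $Q_bf_s$ in an orthonormal eigenbasis of $M_b$. The first identity defines a probability distribution on the eigenvalues of the matrices $M_b$, and the inequality says that its mean is at most $\ip f{Lf}$. By Jensen's inequality,
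$$
e^{-t\ip f{Lf}}\le 2\sum_b\int_0^\infty\ip{Q_bf_s}{e^{-tM_b}Q_bf_s}\,ds .
$$
We sum this over an orthonormal basis of the complement of the constants that consists of eigenvectors of $L$. On this complement, $2\int_0^\infty e^{-2sH}ds$ equals the pseudo-inverse $H^+$. Hence
$$
\tr e^{-tL}-1\le\sum_b\tr\big(Q_bH^+Q_b\,e^{-tM_b}\big).
$$
Finally, $Q_b\preceq H$ implies that $Q_b(H^+)^{1/2}$ has norm at most one, and so does its transpose. Therefore $Q_bH^+Q_b\preceq Q_b$, and the result follows.
\end{proof}

\subsection{Markov chain definitions}\label{sec:definitions}

Let $P$ be a symmetric transition matrix on $\Omega$. The variation distance from initial state $x$, and its average, are
$$
\Delta_x(t)=\frac12\sum_{y\in\Omega}\Big|P^t(x,y)-\frac1{|\Omega|}\Big|
\qquad\text{and}\qquad
\bar\Delta(t)=\frac1{|\Omega|}\sum_{x\in\Omega}\Delta_x(t).
$$
Both are non-increasing in $t$. We define $\bar\tau(\epsilon)=\min\{t:\bar\Delta(t)\le\epsilon\}$.

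\begin{proposition}\label{prop:trace}
If the transition matrix $P=I-\gamma L$ has no negative eigenvalues, then $4\bar\Delta(t)^2\le\tr e^{-2\gamma tL}-1$.
\end{proposition}

\begin{proof}
The Cauchy--Schwarz inequality gives $4\Delta_x(t)^2\le|\Omega|P^{2t}(x,x)-1$. Averaging over $x$ yields $4\bar\Delta(t)^2\le\tr P^{2t}-1$. Now use $0\le1-\gamma\lambda\le e^{-\gamma\lambda}$ for each eigenvalue $\lambda$ of $L$.
\end{proof}

\subsection{Johnson graphs}\label{sec:johnson}

Let $1\le q\le p$ and $N=p+q$. The nodes of the Johnson graph $J(N,q)$ are the $q$-subsets of a ground set of size $N$. Two nodes are adjacent if their symmetric difference has two elements, and we call this pair the \emph{label} of the edge. The Laplacian $L_J$ has eigenvalues $r(N+1-r)$ for $r=0,\dots,q$, see \cite{BH}. In particular,
\begin{equation}\label{eq:johnson}
\text{the non-zero eigenvalues of $L_J$ lie in }[\,N,\ q(p+1)\,].
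\end{equation}

Fix a function $f$ on the nodes. For an edge $e=\{x,x'\}$ we write
$$
\bar f(e)=\frac{f(x)+f(x')}2,\qquad g(e)=\frac{|f(x)-f(x')|}2,\qquad \Phi(e)=\sum_y\big(\bar f(e)-f(y)\big),
$$
where $y$ ranges over the $N-2$ common neighbors of $x$ and $x'$. Note that $\ip f{L_Jf}=4\sum_e g^2$. Let $B(e)$ be the average of $\bar f$ over all edges with the same label as $e$, minus the mean of $f$ over all nodes. We also need the parameters
$$
\alpha=\frac{p-q+2}{N},\qquad \beta=\frac{2pq}{N(N-1)},\qquad
\sigma=\begin{cases}1&\text{if }q=1,\\[2pt] \dfrac{p(p+1)+q(q+1)}{N(N-1)}&\text{if }q\ge2.\end{cases}
$$
A function $\delta$ on the edges is a \emph{Hamming weight} if one can assign a binary vector $z_v$ to each element $v$ of the ground set, such that $\delta(e)=\|z_k-z_l\|_1$ whenever $e$ has label $\{k,l\}$.

\begin{proposition}\label{prop:johnson}
With all sums taken over the edges of $J(N,q)$, the following hold.
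\begin{enumerate}[a)]
\item $\sum\Phi^2\le(N^2-2N\alpha)\sum g^2$.
\item $\sum B^2\le(1-\beta)\sum g^2$.
\item $\sum\delta B^2\le\sigma^2\sum\delta g^2$ for every Hamming weight $\delta$.
\item $1/2\le\sigma\le\min\{1,\alpha+\beta\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with d). If $q=1$, then $\alpha=\sigma=1$. Let $q\ge2$. Then $\sigma=1-\beta+2/(N-1)$, which is at most one because $pq\ge N$. Also $\sigma\ge1/2$, because $p^2+q^2\ge N^2/2$. Since $\beta\ge q/(N-1)$, we have
$$
\alpha+\beta-\sigma=2\beta-\frac{2(q-1)}N-\frac2{N-1}\ge0 .
$$

For the other parts we use two families of cliques. An \emph{upper clique} consists of the $q+1$ nodes contained in a fixed $(q+1)$-set. A \emph{lower clique} consists of the $p+1$ nodes containing a fixed $(q-1)$-set. Every edge lies in exactly one clique of each kind. Let $X(e)$ and $Y(e)$ be $\bar f(e)$ minus the mean of $f$ on the upper and on the lower clique of $e$, respectively.

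The nodes of an upper clique can be indexed by elements $v$ of the ground set, so that the edge between $k$ and $l$ has label $\{k,l\}$. Let $c_v$ be the values of $f$ on the clique, centered to have sum zero. On the edge with label $\{k,l\}$ we then have $X^2-g^2=c_kc_l$. Within the clique,
$$
\sum g^2=\frac{q+1}4\sum_vc_v^2,\qquad \sum_{k<l}c_kc_l=-\frac12\sum_vc_v^2,\qquad
\sum_{k<l}\|z_k-z_l\|_1c_kc_l=-\Big\|\sum_vc_vz_v\Big\|_2^2 .
$$
The same holds in a lower clique, with $Y$ and $p$ in place of $X$ and $q$. Summing over cliques gives
\begin{equation}\label{eq:cliques}
\sum X^2=\frac{q-1}{q+1}\sum g^2,\quad \sum Y^2=\frac{p-1}{p+1}\sum g^2,\quad
\max\Big\{\sum\delta X^2,\sum\delta Y^2\Big\}\le\sum\delta g^2 .
\end{equation}

\emph{Part a).} We have $\Phi=(q+1)X+(p+1)Y$, and therefore
\begin{equation}\label{eq:phi}
\Phi^2=(N+2)\big[(q+1)X^2+(p+1)Y^2\big]-(q+1)(p+1)(X-Y)^2 .
\end{equation}
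By (\ref{eq:cliques}), the first term on the right sums to $(N^2-4)\sum g^2$.

For the second term, let $U=I-L_J/(p(q+1))$ and $W=I-L_J/(q(p+1))$. These are the walks that move to a uniform node of a uniform upper, respectively lower, clique through the current node. The $pq$ edges at a node correspond to the pairs of an upper and a lower clique through it, and $X-Y$ is the difference of the two clique means. Hence
$$
2\sum(X-Y)^2=pq\big(\ip f{Uf}+\ip f{Wf}-2\ip{Uf}{Wf}\big).
$$
Using (\ref{eq:johnson}), we find
$$
(q+1)(p+1)\sum(X-Y)^2=\tfrac12\ip{f}{L_J\big((2pq+N)I-2L_J\big)f}\ge 2(p-q)\sum g^2 .
$$
Since $N^2-4-2(p-q)=N^2-2N\alpha$, part a) follows from (\ref{eq:phi}).

\emph{Parts b) and c).} Fix a label, and let $h_r$ be the mean of $f$ over the nodes containing exactly $r$ of its two elements (zero if there are no such nodes). For edges with this label,
$$
B=\frac{q(q-1)}{N(N-1)}(h_1-h_2)+\frac{p(p-1)}{N(N-1)}(h_1-h_0).
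$$
Over the same edges, $X$ has average $\frac{q-1}{q+1}(h_1-h_2)$ and $Y$ has average $\frac{p-1}{p+1}(h_1-h_0)$. Thus $B$ is the average of $\theta X+\theta'Y$, where
$$
\theta=\frac{q(q+1)}{N(N-1)}\qquad\text{and}\qquad\theta'=\frac{p(p+1)}{N(N-1)} .
$$
If $q=1$, then $X=0$ and we take $\theta=0$ instead. In both cases $\theta+\theta'=\sigma$. By convexity, $B^2$ is at most the average of $\sigma(\theta X^2+\theta'Y^2)$. A Hamming weight depends only on the label, so (\ref{eq:cliques}) gives c). It also gives b), since $\sigma\le1$ and $\theta\frac{q-1}{q+1}+\theta'\frac{p-1}{p+1}=1-\beta$.
\end{proof}

\section{Graphs with given degrees and the switch chain}\label{sec:graphs}

Let $\Omega$ be the non-empty set of simple graphs on $V=\{1,\dots,n\}$ with degrees $d_1,\dots,d_n$, and let $L$ be the Laplacian of the switch graph. This graph is connected \cite{Hakimi}. We identify its edges with switches. The next definition is the analogue for graphs of the one in \cite{CK}, see also \cite{CBS,OpenAI}.

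\begin{definition}[Binomial neighborhood]
Let $b=\{i,j\}\subseteq V$ and $x\in\Omega$. For $v\notin b$, let $\nu(v)\in\{0,1,2\}$ be the number of neighbors of $v$ in $b$. We call $v$ \emph{active} if $\nu(v)=1$, and write $N_b=N_b(x)$ for the number of active vertices. The \emph{$b$-neighborhood} of $x$ consists of the graphs in $\Omega$ that have the same function $\nu$ and agree with $x$ on the pair $ij$ and on all pairs disjoint from $b$.
\end{definition}

The $b$-neighborhoods partition $\Omega$, and so they define $Q_b$ and $H$ as in Section \ref{sec:general}. The heat-bath chain is the Curveball chain. Within a $b$-neighborhood, the two vertices of $b$ have fixed numbers $q\le p$ of active neighbors. If $q=0$, the neighborhood is a single graph. Otherwise it induces a copy of $J(N_b,q)$ in the switch graph. The edges of this copy are switches with diagonal $b$, and the label of such a switch is its other diagonal.

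Every switch thus lies in exactly two Johnson graphs, one for each diagonal. In particular, the Curveball chain is irreducible. Viewing $N_b$ as a diagonal matrix, we obtain from (\ref{eq:johnson}) the comparison of \cite{CK} in the form
\begin{equation}\label{eq:gap}
\sum_bN_bQ_b\preceq2L .
\end{equation}

Let $L^{(b)}$ be the Laplacian of the switches whose four vertices avoid $b$. Such a switch is available either everywhere or nowhere in a $b$-neighborhood, and it maps the neighborhood bijectively onto another one. Hence $L^{(b)}$ commutes with $Q_b$. The main step of this paper is the following inequality.

\begin{theorem}\label{thm:mixed}
For every degree sequence and every $f\in\R^\Omega$,
$$
\ip{Hf}{Lf}\ \ge\ \frac14\ip f{Lf}+\sum_b\ip{Q_bf}{L^{(b)}Q_bf}.
$$
\end{theorem}

The coefficient one in front of the last sum is essential, because the inequality will be iterated up to $n/2$ times.

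We need some notation. Let $e$ be a switch with diagonals $a$ and $b$. A subscript $a$ or $b$ on a quantity from Section \ref{sec:johnson} indicates in which of the two Johnson graphs containing $e$ it is computed. Put $\chi(e)=1$ if the two diagonals are both edges or both non-edges, and $\chi(e)=0$ otherwise.

If $\chi(e)=1$, then the four vertices induce a perfect matching or the complement of one. The three choices of this matching form a \emph{matching triangle} in the switch graph, and these triangles partition the switches with $\chi=1$. Let $\Psi(e)=\bar f(e)-f(y)$, where $y$ is the third node of the matching triangle, and let $\Psi(e)=0$ if $\chi(e)=0$. Expanding the squares on each triangle gives
\begin{equation}\label{eq:psi}
\sum_e\Psi^2=3\sum_e\chi g^2 .
\end{equation}

Let $F\neq F'$ be $b$-neighborhoods, and let $a$ be a pair of active vertices of $F$. We say that the switches between $F$ and $F'$ form a \emph{fan on $(F,a)$} if there is a bijection $e\mapsto y_e$ from the edges of $F$ with label $a$ to $F'$, such that these switches are exactly those joining each $y_e$ to the two ends of $e$.

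\begin{lemma}\label{lem:fans}
Suppose that two distinct $b$-neighborhoods are joined by a switch that involves a vertex of $b$. Then all switches between them involve a vertex of $b$, and they form a perfect matching or a fan.

Moreover, let $e$ be an edge with label $a$ in a $b$-neighborhood $F$. There are $N_a(e)-2+\chi(e)$ fans on $(F,a)$. Their nodes $y_e$ are the common neighbors of the ends of $e$ in its $a$-neighborhood, together with the third node of its matching triangle if $\chi(e)=1$.
\end{lemma}

\begin{proof}
Let $b=\{i,j\}$. A switch with diagonal $b$ stays in its $b$-neighborhood, so there are two cases.

\emph{Case 1: the switch involves exactly one vertex $v\in b$.} It replaces $vk,wl$ by $vl,wk$ for some $w,k,l\notin b$. This lowers $\nu(k)$ by one and raises $\nu(l)$ by one. The two neighborhoods determine $w$, $k$ and $l$. For a given graph in the first neighborhood, the switches to the second correspond to the vertices $v\in b$ adjacent to $k$ but not to $l$.

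If $(\nu(k),\nu(l))$ is $(1,0)$ or $(2,1)$, there is exactly one such switch. The same holds in the reverse direction, so we have a perfect matching. Otherwise $\nu(k)=\nu(l)=1$ in one of the neighborhoods, say $F$, and these values are $0$ and $2$ in the other, say $F'$. Each graph in $F'$ then has two neighbors in $F$, and they form an edge with label $\{k,l\}$. A graph in $F$ has one neighbor in $F'$ if $k$ and $l$ are attached to different vertices of $b$, and none otherwise. This is a fan.

\emph{Case 2: the switch changes the pair $ij$.} In one direction, it replaces $ij,kl$ by a perfect matching between $b$ and $\{k,l\}$. This raises both $\nu(k)$ and $\nu(l)$ by one. The two neighborhoods determine $\{k,l\}$. If $\nu(k)\ne\nu(l)$, each graph on either side has exactly one such switch. Otherwise both values are $1$ in one neighborhood $F$, and both are $0$ or both are $2$ in the other. Neighbors are then counted exactly as in Case 1, and we again have a fan.

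Now fix $F$ and an edge $e$ of $F$ with label $a=\{k,l\}$. Case 1 gives one fan for each $w\notin a\cup b$ that is adjacent to exactly one of $k$ and $l$. Both $i$ and $j$ are active for $a$ at the ends of $e$, so there are $N_a(e)-2$ such vertices $w$. The switches in these fans have diagonal $a$, so the nodes $y_e$ are the $N_a(e)-2$ common neighbors in the $a$-neighborhood. Case 2 gives one fan if $\chi(e)=1$, with $y_e$ in the matching triangle, and none otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
Since $L^{(b)}$ commutes with the projection $Q_b$, it suffices to show that
\begin{equation}\label{eq:goal}
\sum_b\ip{Q_bf}{(L-L^{(b)})f}\ge\frac14\ip f{Lf}.
\end{equation}
Fix $b$ and write $\tilde f=Q_bf$. The term for $b$ is the sum of $(\tilde f(x)-\tilde f(y))(f(x)-f(y))$ over all switches $\{x,y\}$ involving a vertex of $b$. On each $b$-neighborhood, $\tilde f$ has mean zero and $f-\tilde f$ is constant. We group the switches according to Lemma \ref{lem:fans}.
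\begin{itemize}
\item A switch inside a neighborhood contributes $4g^2$.
\item A perfect matching between two neighborhoods contributes $\sum(\tilde f(x)-\tilde f(y))^2\ge0$.
\item For a fan on $(F,a)$, put $u_e=\bar f(e)-f(y_e)$, and define $\tilde u_e$ in the same way from $\tilde f$. The fan contributes $2\sum_e(g(e)^2+\tilde u_eu_e)$. The average of $\tilde u_e$ over the fan is $B_b$, and $u_e-\tilde u_e$ is constant. Hence $\sum_e(\tilde u_e-B_b)u_e=\sum_e(\tilde u_e-B_b)^2\ge0$. The contribution is therefore at least $2\sum_e(g(e)^2+B_bu_e)$.
\end{itemize}
For a fixed $e$, the sum of $u_e$ over all fans on $(F,a)$ is $\Phi_a(e)+\Psi(e)$. It follows that the left-hand side of (\ref{eq:goal}) is at least $2T$, where
$$
T=\sum_{(e,a,b)}\Big[(N_a+\chi)g^2+B_b(\Phi_a+\Psi)\Big].
$$
Here the sum runs over all switches $e$ and both orderings $(a,b)$ of their diagonals.

We use the bounds
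$$
B_b\Phi_a\ge-\frac{N_a}2B_b^2-\frac{\Phi_a^2}{2N_a}\qquad\text{and}\qquad B_b\Psi\ge-\chi B_b^2-\frac{\Psi^2}4 .
$$
Apply Proposition \ref{prop:johnson}a) in every $a$-neighborhood, together with (\ref{eq:psi}). With $\delta=N_a-2+2\chi$, this gives
\begin{equation}\label{eq:half}
T\ge\sum_{(e,a,b)}\Big[\Big(\frac{N_a}2+\alpha_a+\frac\chi4\Big)g^2-\Big(1+\frac\delta2\Big)B_b^2\Big].
\end{equation}

We claim that $\delta$ is a Hamming weight on every $b$-neighborhood. Let $b=\{i,j\}$, and let $A$ be the adjacency matrix of a graph in the neighborhood. For an active vertex $v$, define $z_v\in\{0,1\}^{V\setminus b}$ by
$$
z_v(w)=A_{vw}\quad\text{for }w\ne v,\qquad z_v(v)=1-A_{ij}.
$$
These vectors do not depend on the choice of the graph. For $a=\{k,l\}$, the vectors $z_k$ and $z_l$ differ in $N_a-2$ coordinates outside $a$. They differ in each of the coordinates $k$ and $l$ exactly when $A_{kl}=A_{ij}$, that is, when $\chi=1$. This proves the claim.

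We may therefore apply parts b) and c) of Proposition \ref{prop:johnson} to (\ref{eq:half}), now in every $b$-neighborhood. We obtain
$$
T\ge\sum_{(e,a,b)}\Big[\alpha_a+\beta_b+\frac{N_a-2}2(1-\sigma_b^2)+\chi\Big(\frac14-\sigma_b^2\Big)\Big]g^2 .
$$
The third term in the bracket is non-negative. Every switch occurs with both orderings, so replacing $\alpha_a$ by $\alpha_b$ does not change the sum. By Proposition \ref{prop:johnson}d), the bracket is then at least $\sigma_b+\chi(\frac14-\sigma_b^2)\ge\frac14$. Hence $T\ge\frac12\sum_eg^2=\frac18\ip f{Lf}$, which proves (\ref{eq:goal}).
\end{proof}

\subsection{Describing the edges at two vertices}

Our recursion will sum over all possibilities for the edges meeting $b$. The term $\frac14\ip f{Lf}$ in Theorem \ref{thm:mixed} has to pay for this sum. By (\ref{eq:gap}), it pays for listing the active vertices. We now show that it also pays for describing the common neighbors.

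Fix an ordering of $V$ by non-increasing degree. Suppose that the two vertices of $b$ have $c$ common neighbors in $x$. Call the first $c$ inactive vertices of $V\setminus b$ \emph{leading}. Let $D_b(x)$ be the number of leading vertices with $\nu=0$. It equals the number of non-leading vertices with $\nu=2$. Both $N_b$ and $D_b$ are constant on $b$-neighborhoods and depend only on the edges meeting $b$.

\begin{lemma}\label{lem:description}
We have $\sum_b(N_b+D_b)Q_b\preceq12L$.
\end{lemma}

\begin{proof}
Call a $b$-neighborhood $F$ \emph{exceptional} if $D_b>N_b\ge2$ on $F$. The projection $Q_b$ vanishes where $N_b\le1$. By (\ref{eq:gap}), it is therefore enough to prove that
\begin{equation}\label{eq:exceptional}
\sum_b\ \sum_{F\text{ exceptional}}D_b(F)\sum_{y\in F}(Q_bf)(y)^2\le8\ip f{Lf}.
\end{equation}

Let $b=\{i,j\}$ with $i<j$, let $F$ be exceptional, and write $D=D_b(F)\ge3$. There are $D^2$ pairs $(k,l)$ in which $k$ is leading with $\nu(k)=0$ and $l$ is non-leading with $\nu(l)=2$. For such a pair, let $u$ be the number of vertices outside $\{k,l\}$ adjacent to $k$ but not to $l$, and let $u'$ be the number adjacent to $l$ but not to $k$. Then $u-u'=d_k-d_l\ge0$, and $u'\ge2$ because of $i$ and $j$.

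For each of the $u$ vertices $w$, let $\varphi$ be the switch that replaces $il,wk$ by $ik,wl$. It is available everywhere on $F$ and preserves $u$ and $u'$. It maps $F$ into a single $b$-neighborhood $F'$, which has two more active vertices. Compare $f$ on $F$ with the mean of $f$ on $F'$. Since a mean minimizes the sum of squared deviations, we get
$$
\sum_{y\in F}(Q_bf)(y)^2\le2\sum_{y\in F}\big(f(y)-f(\varphi y)\big)^2+2\sum_{y\in F}(Q_bf)(\varphi y)^2 .
$$
Multiply this by $1/(Du)$ and sum over $w$, $(k,l)$, $F$ and $b$. On the left we obtain the left-hand side of (\ref{eq:exceptional}). We bound the two sums on the right.

For the first sum, fix an ordered pair $(y,\varphi y)$. There are at most four choices for $i$, and each determines $k$, $l$ and $w$. There are then at most $u'\le u$ choices for $j$, each of weight at most $1/(3u)$. So every switch has total weight at most $8/3$, and the first sum is at most $\frac{16}3\ip f{Lf}$.

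For the second sum, fix $b$ and $x=\varphi y$, and let $N=N_b(x)\ge4$. In $x$, the vertices $k$ and $l$ are active and attached to $i$ and $j$, respectively. So there are at most $N^2/4$ choices for $(k,l)$. There are then at most $u'\le u$ choices for $w$, and these choices determine $y$. Since $D>N-2\ge N/2$, the total weight is at most $N/2$. By (\ref{eq:gap}), the second sum is at most $\sum_b\ip f{N_bQ_bf}\le2\ip f{Lf}$. This proves (\ref{eq:exceptional}).
\end{proof}

\subsection{Counting eigenvalues}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
By Theorem \ref{thm:mixed} and Lemma \ref{lem:description}, condition (\ref{eq:hypothesis}) holds with
$$
M_b=\frac{N_b+D_b}{48}+L^{(b)} .
$$
Partition $\Omega$ according to the set $\xi$ of edges meeting $b$. The matrix $M_b$ is block diagonal for this partition. On the block of $\xi$, the numbers $N_b$ and $D_b$ are constant, and $L^{(b)}$ is the switch Laplacian of the remaining degrees on $V\setminus b$.

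Let $Z$ be the maximum of $\tr e^{-tL}$ over the finitely many realizable degree sequences on at most $n$ vertices, and consider a sequence that attains it. Put $z=e^{-t/48}\le\epsilon/(4n^2)$. The matrix $Q_b$ is bounded above by the diagonal projection onto the graphs with $N_b\ge2$. Hence Theorem \ref{thm:framework} gives
$$
Z\le1+Z\sum_b\ \sum_{\xi:\,N_b\ge2}z^{N_b+D_b}.
$$

We count the sets $\xi$ with $N_b=N$ and $D_b=D$. There are two choices for the pair $b$ itself, and at most $(2n)^N/N!$ choices for the active vertices and their attachments. The degrees then determine the number of common neighbors, and hence the leading vertices. The set of common neighbors is obtained from the set of leading vertices by removing $D$ vertices and adding $D$ others. This leaves at most $n^{2D}$ choices. Therefore
$$
\sum_b\ \sum_{\xi:\,N_b\ge2}z^{N_b+D_b}\le n^2\sum_{N\ge2}\frac{(2nz)^N}{N!}\sum_{D\ge0}(n^2z)^D\le n^2\cdot(2nz)^2\cdot2\le\frac{\epsilon^2}2 .
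$$
We conclude that $Z\le(1-\epsilon^2/2)^{-1}\le1+\epsilon^2$.

For the last statement, take $\epsilon=1$ and $t=96\ln(2n)$. Each eigenvalue in $[0,K]$ contributes at least $(2n)^{-96K}$ to a trace that is at most $2$.
\end{proof}

\section{Average mixing times of switch chains}

As in \cite{CK}, we treat the different switch chains together. A \emph{$\gamma$-switch chain} applies each available switch with probability $\gamma$, so that its transition matrix is $I-\gamma L$. Proposition \ref{prop:trace} and Theorem \ref{thm:spectrum}, with $2\epsilon$ in place of $\epsilon$, give the following.

\begin{corollary}\label{cor:gamma}
Let $0<\epsilon\le1/2$. A $\gamma$-switch chain on graphs with $n$ vertices that has no negative eigenvalues satisfies $\bar\tau(\epsilon)\le\lceil24\gamma^{-1}\ln(2n^2/\epsilon)\rceil$.
\end{corollary}

The next three subsections deduce Theorem \ref{thm:main}.

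\subsection{KTV-switch chain}

On graphs we have $\gamma^{-1}=\frac12\binom n2\binom{n-2}2=3\binom n4$. If $n\ge5$, then $q(p+1)\le\binom{n-2}2$ whenever $q\le p$ and $p+q\le n-2$. Since $2L$ is the sum over $b$ of the Laplacians of the $b$-neighborhoods, (\ref{eq:johnson}) gives $\gamma L\preceq I$. So the chain has no negative eigenvalues, and Corollary \ref{cor:gamma} proves part i).

To an $m\times n$ binary matrix we associate a graph on its rows and columns. We take the bipartite graph of the matrix and add all edges between rows. In any graph with the same degrees, the sum of the row degrees exceeds the sum of the column degrees by $m(m-1)$. This forces the rows to form a clique and the columns to form an independent set. Hence the realizations correspond to the matrices with the given marginals, and switches correspond to switches.

The KTV-switch chain on matrices is therefore a $\gamma$-switch chain on $m+n$ vertices, with $\gamma^{-1}=\binom m2\binom n2$. It has no negative eigenvalues for $n\ge3$ by \cite{CK}. This proves part ii).

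\subsection{Edge-switch chain}

The lazy edge-switch chain has $\gamma^{-1}=4\binom\rho2$, and laziness makes its eigenvalues non-negative. Isolated vertices play no role, so we may assume that $n\le2\rho$. Corollary \ref{cor:gamma} then proves part iii).

\subsection{Lower bounds}

Divide a $2k\times2k$ matrix into $2\times2$ blocks, indexed by pairs $(s,s')$ with $1\le s,s'\le k$. Fill the blocks with $s<s'$ with ones and the blocks with $s>s'$ with zeros. Put a $2\times2$ permutation matrix in each diagonal block.

Give every entry in block $(s,s')$ the weight $s'-s$. The total weight of the ones is determined by the marginals, and our matrix maximizes it among all binary matrices. So every matrix with the same marginals has the same off-diagonal blocks. The switch graph is thus the $k$-dimensional hypercube. Its Laplacian has eigenvalue $2r$ with multiplicity $\binom kr$, for $r=0,\dots,k$.

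\begin{proposition}\label{prop:lower}
For these marginals and $k>16$, every $\gamma$-switch chain has $\bar\tau(1/4)\ge\ln(k/16)/(8\gamma)$.
\end{proposition}

\begin{proof}
This is the standard argument for the hypercube. Fix any initial state. Let $S_r=1$ if diagonal block $r$ agrees with the initial state and $S_r=-1$ otherwise, and put $S=\sum_rS_r$. After $t$ steps, $S_r$ has mean $(1-2\gamma)^t$, and $S_rS_{r'}$ has mean $(1-4\gamma)^t$ for $r\ne r'$. Since $\gamma\le1/k<1/4$, the covariances are non-positive. Thus $S$ has mean $\mu=k(1-2\gamma)^t\ge ke^{-4\gamma t}$ and variance at most $k$.

Under the uniform distribution, $S$ has mean zero and variance $k$. Chebyshev's inequality for the event $S\ge\mu/2$ shows that the variation distance is at least $1-8k/\mu^2$. This is at least $1/2$ when $t\le\ln(k/16)/(8\gamma)$.
\end{proof}

For matrices we take $k=\lfloor\min\{m,n\}/2\rfloor$ and add rows and columns of zeros. For graphs we use the associated graph with $k=\lfloor n/4\rfloor$ and add isolated vertices. This graph has $\rho=\Theta(k^2)$ edges. Proposition \ref{prop:lower} now gives the three lower bounds, and completes the proof of Theorem \ref{thm:main}.

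\section{Conclusion}

We have determined, up to a constant factor, the largest average mixing time of the switch chain over all degree sequences on $n$ vertices. Our argument does not give this order for the worst initial state. Since $\Delta_x(t)\le|\Omega|\bar\Delta(t)$, it gives $O(n^4\ln(n|\Omega|/\epsilon))$ steps from every initial graph. This is an independent proof of rapid mixing for graphs and matrices, but it does not improve on what follows from \cite{FQW,OpenAI}. The trace counts the possible edge sets at two vertices, whereas a bound for every initial state seems to require lower bounds on their probabilities.

It would be interesting to know whether $O(n^4\log n)$ steps suffice from every initial graph. Two further questions are whether Theorem \ref{thm:mixed} has an analogue for directed graphs, and whether the Curveball chain itself has average mixing time $O(n^2\log n)$ for all degree sequences.

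\end{document}
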